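# The Optimal Size of Kolmogorov–Arnold Neural Operators for Sobolev Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a spline Kolmogorov–Arnold Neural Operator (KANO) of fixed depth needs for compositions of polynomial non-linearities and pseudo-differential operators with $H^r$ symbols. Lee et al. (2025) state the bound $O(\varepsilon^{-d/(2r)})$. For inputs in $H^s$, errors in $H^t$, and any grid resolution $m$ above a polynomial threshold, we prove that the optimal size is

$$
1+\min\Bigl\{\varepsilon^{-\gamma/2},\ \frac{\varepsilon^{-\gamma}}{\log m}\Bigr\},
\qquad
\gamma=\max\Bigl\{\frac{2d}{2r-2t-d},\ \frac{2d}{r+s-t}\Bigr\},
$$

up to constants. The upper bound acquires a logarithmic factor when the two exponents coincide, and the lower bound for the second exponent holds along a sequence $\varepsilon\to0$. With unrestricted resolution, the earlier bound therefore improves to $O(1)$. At polynomial resolution it cannot hold uniformly, and the correct exponent is $\gamma/2$. We also exhibit an operator that KANO approximates with constant size at polynomial resolution, while every Fourier Neural Operator (FNO), even with positional inputs, needs size $\Omega(\varepsilon^{-d/s})$.

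## 1 Introduction

Waves in heterogeneous media, flows with varying viscosity, and particles in external potentials obey equations whose coefficients depend on position. Pseudo-differential operators describe such dynamics through a symbol, a function of position and frequency. A learned model of this kind is useful only if it is accurate on a whole class of inputs. We ask how large the model must be to give that guarantee.

FNO (Li et al., 2021) is universal (Kovachki et al., 2021), but general operators are very expensive to approximate (Lanthaler & Stuart, 2023). Several works therefore exploit symbols. Demanet & Ying (2011) compress smooth symbols, and Shin et al. (2024) place separable symbols inside a neural operator. Abdeljawad & Dittrich (2025) study neural approximation in symbol topologies, and Chen & Sanz-Alonso (2026) obtain statistical rates for elliptic operators. These results do not give matching parameter bounds for symbols of finite Sobolev smoothness.

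A second line of work concerns the Kolmogorov–Arnold Network (KAN) of Liu et al. (2025). Wang et al. (2025) transfer the deep-network rates of Siegel (2023) to KANs, and Ni et al. (2026) prove lower bounds for spline KANs on function classes. Lee et al. (2025) join the two lines in KANO, whose symbols and activations are KANs. Their Theorem 2 states that $O(\varepsilon^{-d/(2r)})$ parameters suffice for symbols in $H^r(\mathbb T^d\times\mathbb T^d)$. Their argument approximates each symbol uniformly, and they give no lower bound for KANO.

We instead compress the *operator* to a short bit string and use the Kohn–Nirenberg sum to decode it. This gives three contributions.

- First, we separate KANO from FNO, for arbitrary activations and positional inputs in the FNO (Theorem 1).
- Second, we prove matching upper and lower bounds on the size of KANO as a function of accuracy and resolution (Theorem 2, our main result). The exponent changes form at $r=s+t+d$.
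- Finally, for differential operators with $H^r$ coefficients and $L^2$ error, we show that $\varepsilon^{-d/(2r)}$ is optimal at fixed depth and polynomial resolution. Growing depth improves it by a factor $\sqrt{\log(1/\varepsilon)}$ (Corollary 2).

We know of no earlier matching bounds for KANO. Several ingredients are borrowed.

- Bit extraction is due to Bartlett et al. (1998) and was used for approximation by Yarotsky (2018).
- Arithmetic by sums over index variables comes from counting logic (Barrington et al., 1990; see Grohe, 2023, for graph networks).
- Logarithmic growth of capacity with domain size is known for other weight-sharing models (Koiran & Sontag, 1998).
- Our matrix code uses the greedy argument of Frieze & Kannan (1999) and random rounding as in Achlioptas & McSherry (2007). The gain from low rank is the one seen in entropy numbers of Schatten classes (Hinrichs et al., 2017).

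## 2 Background

### 2.1 Operator Learning and Fourier Neural Operator

Let $\mathbb T^d=[0,2\pi)^d$ be the torus with normalized measure. Functions are complex valued. Put

$$
\langle\xi\rangle=1+|\xi|_\infty,\qquad \|u\|_s^2=\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{2s}|\hat u(\xi)|^2 .
$$

The error of a model $\mathcal G_\theta$ for a target $\mathcal G$ is $\sup_{\|u\|_s\le1}\|\mathcal G(u)-\mathcal G_\theta(u)\|_t$.

**Fourier Neural Operator (FNO).** An FNO alternates pointwise maps with spectral terms $\sum_{\xi\in\Xi}R(\xi)\hat v(\xi)e^{ix\cdot\xi}$, where $\Xi$ is finite. We allow the pointwise maps, including lifting and projection, to be arbitrary continuous functions of the channels and of $x\in[0,2\pi]^d$. We count only the entries of the matrices $R(\xi)$.

### 2.2 Kolmogorov–Arnold Network

A KAN is a composition of layers $z\mapsto(\sum_j\phi_{ij}(z_j))_i$. Fix a spline degree $k_0\ge2$, for instance $k_0=3$. Each edge $\phi_{ij}$ is a continuous piecewise polynomial of degree at most $k_0$. The *size* is the total number of pieces over all edges, which is proportional to the parameter count.

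Our lower bounds allow free knots. Our constructions use only quadratic polynomials and $z_+^{k_0}$. On any bounded symmetric interval, these are B-spline expansions on a uniform grid with two cells.

## 3 Theoretical Analysis on FNO's Mode Bottleneck

Theorem 1 of Lee et al. (2025) states a super-exponential FNO lower bound for multiplication by a monomial $x^\alpha$. Their FNO has no positional input. It maps constants to constants, so no size suffices. If $x$ is supplied, however, $x^\alpha u(x)$ is a pointwise polynomial, which a ReLU network approximates uniformly with $O(\log(1/\varepsilon))$ weights (Yarotsky, 2017).

A separation that survives positional inputs needs another mechanism. We use the fact that FNO pays a parameter for every mode it reads.

**Theorem 1 (FNO pays for every mode).** *Let $s>d/2$, $t=0$, and $\mathcal Tu(x)=u(x+e_1)$, the operator with symbol $e^{i\xi_1}$. An FNO with error at most $\varepsilon$ has $\Omega(\varepsilon^{-d/s})$ spectral parameters. A KANO of size $O(1)$ and resolution $\varepsilon^{-O(1)}$ attains error $\varepsilon$.*

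*Sketch of proof.* Away from the support of the input, the FNO output depends only on the Fourier coefficients that the network reads. The Borsuk–Ulam argument of DeVore et al. (1989) gives two inputs on which these agree. See Appendix B.7 for the full proof. ∎

## 4 Kolmogorov–Arnold Neural Operator

### 4.1 KANO Architecture and Target Operators

At resolution $m$, let $\mathcal Y_m=\frac{2\pi}m\{0,\dots,m-1\}^d$ and $\Xi_m=\mathbb Z^d\cap[-m/2,m/2)^d$. A KANO layer is

$$
v\longmapsto\Phi\bigl(\mathrm{Op}_m(p)v,\ v\bigr),\qquad
\mathrm{Op}_m(p)v(x)=m^{-d}\sum_{\xi\in\Xi_m}\sum_{y\in\mathcal Y_m}e^{i(x-y)\cdot\xi}p(x,\xi)v(y).
\tag{1}
$$

Here $p$ and $\Phi$ are KANs, with $\mathbb C$ identified with $\mathbb R^2$. As in Appendix E of Lee et al. (2025), hidden fields may have several channels, and $p$ is then matrix valued. The *depth* is the number of layers (1). The *size* is the total size of all sub-networks.

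The targets use the untruncated quantization $\mathrm{Op}(p)u(x)=\sum_{\xi\in\mathbb Z^d}p(x,\xi)\hat u(\xi)e^{ix\cdot\xi}$. Fix an integer $J\ge1$. Let $\mathcal S$ consist of the operators

$$
\varsigma_n\circ\mathrm{Op}(p_n)\circ\cdots\circ\varsigma_1\circ\mathrm{Op}(p_1),
\qquad n\le J,\quad\|p_i\|_{H^r(\mathbb T^{2d})}\le J,
$$

where each $\varsigma_i$ is a polynomial in $(z,\bar z)$ whose degree and coefficients are bounded by $J$. This is the class in their Theorem 2, with $r=s_p$ and $t=s'$. Let $\mathcal S_{\rm lin}$ be the subclass of single factors $\mathrm{Op}(p)$. We assume

$$
t\ge0,\qquad s>\max\{t,d/2\},\qquad r>t+d/2,\qquad r>d .
\tag{2}
$$

These conditions are natural. Point sampling needs $s>d/2$, and frequency truncation needs $s>t$. By the trace theorem, $\mathrm{Op}(p)1=p(\cdot,0)$ ranges over a ball of $H^{r-d/2}$. The last two conditions make this ball precompact in $H^t$ and bounded in $L^\infty$.

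We call $(P,\ell,m)$ *$\varepsilon$-sufficient* for a class if every member has a KANO approximant with error at most $\varepsilon$, size at most $P$, depth at most $\ell$, and resolution at most $m$. We always take $P\ge\ell$.

### 4.2 KANO's Size–Resolution Law

The upper bound rests on three lemmas. Each is restated precisely in the appendix.

**Lemma 1 (KANO evaluates nested sums).** *Each arithmetic operation, and each sum over one of a fixed number of index variables in $\{0,\dots,q-1\}$, costs a KANO $O(1)$ parameters at resolution $q^{O(1)}$.*

*Sketch of proof.* A symbol supported on the diagonal of the position–frequency grid computes the discrete Fourier transform. This gives convolutions, and convolutions give sums. See Appendix B.2. ∎

**Lemma 2 (Resolution adds memory).** *A KANO can store and retrieve on the order of $P(P+\ell\log m)$ bits, provided this number is at most a small power of $m$.*

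*Sketch of proof.* A pointwise step extracts one bit from a real parameter, while a sum extracts on the order of $\log m$ bits. See Appendix B.3. ∎

Set

$$
\gamma=\max\Bigl\{\frac{2d}{2r-2t-d},\ \frac{2d}{r+s-t}\Bigr\}.
$$

The first entry is the larger one exactly when $r<s+t+d$.

**Lemma 3 (Sobolev symbols have short operator codes).** *If $r\ne s+t+d$, then $O(\varepsilon^{-\gamma})$ bits describe $\mathrm{Op}(p)$ to accuracy $\varepsilon$. The decoder is a fixed formula with nested sums.*

*Sketch of proof.* In each dyadic block of the symbol, we first make the error small in a Schatten norm. Rank-one corrections then remove its large singular values. See Appendix B.4. ∎

**Theorem 2 (Optimal KANO size for Sobolev symbols).** *Assume (2) and $r\ne s+t+d$. There are $C,c>0$, depending only on $d,r,s,t,J,k_0$, such that the following hold for $0<\varepsilon<1/2$.*

*(i) The triple $(P,\ell,m)$ is $\varepsilon$-sufficient for $\mathcal S$ whenever*

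$$
\ell\ge C,\qquad m\ge\varepsilon^{-C},\qquad P(P+\ell\log m)\ge C\varepsilon^{-\gamma}.
$$

*(ii) If $m\ge1/\varepsilon$ and $(P,\ell,m)$ is $\varepsilon$-sufficient for $\mathcal S_{\rm lin}$, then*

$$
\ell P(P+\log m)\ge c\,\varepsilon^{-\gamma}.
$$

*Part (ii) holds for all $\varepsilon$ if $r<s+t+d$, and along a fixed sequence $\varepsilon\to0$ if $r>s+t+d$.*

*For $\mathcal S_{\rm lin}$, neither part needs $r>d$. If $r=s+t+d$, part (ii) holds for all $\varepsilon$, and part (i) holds with $\varepsilon^{-\gamma}\log^{1+\gamma}(1/\varepsilon)$ in place of $\varepsilon^{-\gamma}$.*

*Sketch of proof.* For (i), store the codes of Lemma 3 by Lemma 2 and evaluate them by Lemma 1. For (ii), count the sign patterns that KANOs can produce and compare with a family of bump symbols. See Appendices B.5 and B.6 for the full proof. ∎

Solving the two inequalities for $P$ gives the following.

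**Corollary 1 (Size at fixed depth).** *Under the assumptions of Theorem 2, fix $\ell\ge C$ and let $m\ge\varepsilon^{-C}$. The least sufficient size satisfies*

$$
P_*(\varepsilon,m)\asymp1+\min\{\varepsilon^{-\gamma/2},\ \varepsilon^{-\gamma}/\log m\},
$$

*with the lower bound understood as in (ii). In particular, $P_*\asymp\varepsilon^{-\gamma/2}$ at polynomial resolution, and $P_*=O(1)$ exactly when $\log m\gtrsim\varepsilon^{-\gamma}$.*

**Remark 1 (Comparison with the earlier bound).** Theorem 2 of Lee et al. (2025) does not restrict the resolution in its statement. In that setting, Corollary 1 replaces $O(\varepsilon^{-d/(2r)})$ by $O(1)$.

Their proof uses polynomial resolution and one layer per factor. Since $\gamma/2>d/(2r)$, their bound cannot hold uniformly over the class for such spline networks. The proof applies Corollary 3.4 of Wang et al. (2025) in dimension $d$, although the symbol has $2d$ variables. In the correct dimension, that corollary gives size $O(\varepsilon^{-d/r})$ for uniform approximation of the symbol. For $t=0$ our exponent is strictly smaller than this corrected one, since $r>d$:

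$$
\frac\gamma2=\max\Bigl\{\frac d{2r-d},\frac d{r+s}\Bigr\}<\frac dr .
$$

We next treat the differential operators that motivate their Corollary 1. Let $\mathcal D$ consist of the operators $u\mapsto\sum_{i\le J}c_i(x)Q_i(u)$. Here $\|c_i\|_r\le J$, and $Q_i$ is a monomial of degree at most $J$ in the derivatives of $u,\bar u$ of order at most $\nu$.

**Corollary 2 (Position-dependent dynamics).** *Let $r>t\ge0$ and $s>\nu+\max\{t,d/2\}$. Both parts of Theorem 2 hold for $\mathcal D$, for all $\varepsilon$, with $\gamma=d/(r-t)$. For $t=0$ and sufficiently large polynomial resolution, the optimal size at large fixed depth is $\Theta(\varepsilon^{-d/(2r)})$. With $\ell=P$, size $O\bigl(\varepsilon^{-d/(2r)}/\sqrt{\log(1/\varepsilon)}\bigr)$ suffices.*

The proof is in Appendix B.7.

**Remark 2 (Scope of the results).** We count real parameters. Bit extraction needs high precision, and constant size for the whole class needs an exponentially fine grid. We make no claim about training or running time. We have not optimized the constant depth or the power in $m\ge\varepsilon^{-C}$. The KANO lower bounds do not cover a SiLU base function.

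## 5 Conclusion

At fixed depth, the cost of a Sobolev symbol for KANO is governed by $P(P+\log m)\asymp\varepsilon^{-\gamma}$. For smooth inputs, the hardest part of the operator is its action on a single frequency. For rougher inputs, all $2d$ variables of the symbol contribute. The exact dependence on growing depth and the logarithmic factor at $r=s+t+d$ remain open.

# Appendix

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $r,s,t$ | Smoothness of the symbol, the input, and the error norm |
| $P,\ell,m$ | Size, depth, and resolution |
| $S_R$ | Fourier projection onto $\langle\xi\rangle\le R$ |
| $\lVert\cdot\rVert_{\sigma\to t}$ | Operator norm from $H^\sigma$ to $H^t$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_{\rm HS},\ \lVert\cdot\rVert_{(\mu)}$ | Spectral, Hilbert–Schmidt, and Schatten $\mu$-norms |
| $[\,\cdot\,]$ | Indicator of a statement |
| $e(z)$ | $\exp(2\pi iz)$ |

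## B Proofs

### B.1 Notation and preliminaries

Implicit constants depend only on the fixed parameters. A quantity is *polynomially bounded* if it is at most $\varepsilon^{-C}$. It is enough to obtain errors $O(\varepsilon)$. We use three standard facts.

- **(F1)** If $\sigma>d/2$ and $0\le t\le\sigma$, then $\|fg\|_t\lesssim\|f\|_t\|g\|_\sigma$.
- **(F2)** $M$ real polynomials of degree at most $D\ge1$ in $W$ variables realize at most $(8eDM)^W$ sign vectors in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).
- **(F3)** If $K$ is a continued-fraction denominator of $1/(2\pi)$, the points $0,\dots,K-1$ are $\pi/K$-separated modulo $2\pi$. There are infinitely many such $K$.

Write $p(x,\xi)=\sum_{k,l}c_{kl}e^{i(k\cdot x+l\cdot\xi)}$. For $K=1,2,4,\dots$, let $C_K$ be the matrix that keeps the coefficients with $K/2<\langle(k,l)\rangle\le K$. Its rows and columns are indexed by $[-K,K]^d$, and $\|C_K\|_{\rm HS}\lesssim K^{-r}$. For any coefficient matrix $E$, define

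$$
A(E)u(x)=\sum_{k,l}E_{kl}e^{ik\cdot x}u(x+l).
$$

Its Fourier matrix is

$$
A(E)_{\xi'\xi}=\sum_lE_{\xi'-\xi,\,l}\,e^{il\cdot\xi},
\tag{3}
$$

and $\mathrm{Op}(p)=\sum_KA(C_K)$. Apply (F1) for each $l$, followed by Cauchy–Schwarz in $l$. For $\sigma>d/2$ and $0\le t\le\sigma$, this gives

$$
\|A(C_K)\|_{\sigma\to t}\lesssim K^{t+d/2-r},\qquad
\|A(C_K)\|_{t\to t}\lesssim K^{\sigma+d/2-r}.
\tag{4}
$$

### B.2 Proof of Lemma 1

The spline

$$
\chi(z)=\frac1{k_0!}\sum_{j=0}^{k_0}(-1)^j\binom{k_0}j(k_0z-j)_+^{k_0}
$$

equals $0$ for $z\le0$ and $1$ for $z\ge1$.

Let $q=2^\omega$. A *program* has a fixed number of index variables $i_1,i_2,\dots\in\{0,\dots,q-1\}$ and a fixed number of *registers*, which are complex functions of these variables. Initially one register holds $u(2\pi(i_1,\dots,i_d)/q)$. An instruction overwrites a register with one of the following:

- a constant, an index variable, or $e(i/q)$ for one designated index variable $i$;
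- the sum or product of two registers, the conjugate of a register, or $\chi$ of its real part;
- the sum of a register over one index variable, which we call a *summation*.

At the end, one register holds $f(i_1,\dots,i_d)$. The output is $\sum_{|\xi|_\infty<q/2}\hat f(\xi)e^{ix\cdot\xi}$, where $\hat f$ denotes normalized discrete Fourier coefficients.

**Restatement of Lemma 1.** *A program with $T$ instructions, of which $T'$ are summations, is computed exactly by a KANO of resolution $q^w$, size $O(T+1)$, and depth $O(T'+1)$. The constants and $w$ depend only on the numbers of variables and registers.*

*Proof.* Put $m=q^w$ and write grid points as $x=2\pi j/m$. The base-$q$ digits of $j_1,\dots,j_d$ serve as index variables, with $i_1,\dots,i_d$ the leading digits. Registers are channels. Until the last layer, only grid values matter.

**Step 1 — Pointwise operations.** Products are differences of squares. Each pointwise instruction therefore adds $O(1)$ KAN layers of bounded width to the current $\Phi$.

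A real quantity $z$ that does not depend on $u$ takes finitely many values on the grid. Hence $[z>0]=\chi(Lz)$ for large $L$, and all comparisons of such quantities are exact at cost $O(1)$.

The first layer creates the constant channel $1$. Since $\mathrm{Op}_m(x_\alpha)1=x_\alpha$, the second creates the coordinates $j_\alpha$. The indicator $\delta_{j'}$ of any fixed grid point is then available.

**Step 2 — Fourier transform.** Let $\mathcal Fv(j)=\sum_{j'}e(-j\cdot j'/m)v(j')$. The symbol

$$
p_*(x,\xi)=m^d\prod_{\alpha=1}^d\bigl([\xi_\alpha=j_\alpha]+[\xi_\alpha=j_\alpha-m]\bigr)
$$

is realized on the grid by a KAN of size $O(1)$. By (1),

$$
\mathrm{Op}_m(p_*)v(j)=e(j\cdot j/m)\,\mathcal Fv(j).
$$

Taking $v=\delta_0$ produces $e(j\cdot j/m)$, and multiplying by its conjugate removes this factor. Thus $\mathcal F$ costs $O(1)$ size and depth. So do $\mathcal F^{-1}v=m^{-d}\overline{\mathcal F\bar v}$ and the cyclic convolution or correlation of two channels.

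**Step 3 — Digits.** For $1\le\beta\le w$, the transform of a point indicator gives $e(j_\alpha/q^\beta)$. Comparing its real part with $1$ gives $[q^\beta\mid j_\alpha]$. Convolving this with

$$
j_\alpha\,[j_\alpha<q^\beta]\prod_{\alpha'\ne\alpha}[j_{\alpha'}=0]
$$

gives $j_\alpha\bmod q^\beta$. Every digit is a linear combination of these remainders. The designated root of unity is $e(j_1/q)$.

**Step 4 — Summation.** Fix a digit, and let $g$ be the indicator that all other digits vanish. At points where the fixed digit is zero, correlation with $g$ is the sum over that digit, since no carry occurs. Set all other values to zero and convolve with $g$. This copies the sum to every value of the digit.

**Step 5 — Input and output.** To load the input, multiply it by the indicator that all non-leading digits vanish, and sum over those digits. For the output, multiply $f$ by the same indicator and by $(m/q)^d$. Then apply the symbol $[|\xi|_\infty<q/2]$, and let $\Phi$ return its first argument. The result is the required trigonometric polynomial at every $x$. ∎

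### B.3 Proof of Lemma 2

The *length* of a list of integers is the total number of their binary digits, counting at least one per entry.

**Restatement of Lemma 2.** *Let $(z_i)$ be a list of length $L\le q$ with $|z_i|<q$, and let $n,h\ge1$ be integers. A program with $O(1)$ variables and registers and $O(n+h)$ instructions computes $i\mapsto z_i$ in each of the following cases:*

- *(a) $L\le nh$, using $O(1)$ summations;*
- *(b) $L\le nh\omega$, using $O(h)$ summations.*

*Proof.* **Step 1 — Subroutines.** All addresses and compared quantities below are independent of $u$. Table look-up is $f(z)=\sum_if(i)[i=z]$, which also allows variables to be renamed. For $0\le z<q$, we have $\lfloor z\rfloor=\sum_i[1\le i\le z]$.

An index $i$ is a power of two exactly when

$$
\operatorname{pow}(i):=[i\ge1]\Bigl[\sum_{j,j'}[(2j+3)j'=i]=0\Bigr]
$$

equals $1$. For integers $0\le k<\omega$, it follows that

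$$
2^k=\sum_ii\operatorname{pow}(i)\Bigl[\sum_{j<i}\operatorname{pow}(j)=k\Bigr],
\qquad 2^{-k}=2^{1-\omega}\,2^{\omega-1-k}.
$$

Also, $\lfloor\log_2z\rfloor=\sum_i\operatorname{pow}(i)[2\le i\le z]$ for $1\le z<q$. Each subroutine has $O(1)$ instructions.

**Step 2 — Bit strings.** Let $\beta=1$ in case (a) and $\beta=\omega$ in case (b). Pad a bit string with zeros and cut it into $\beta$-bit words $D_{yz}$, with $0\le y<n$ and $0\le z<h$. Use the constants

$$
\theta_y=\sum_{z<h}D_{yz}2^{-\beta(z+1)}\in[0,1).
$$

Given a position $i$, use floors to write $i=(yh+z)\beta+k$ with $0\le z<h$ and $0\le k<\beta$. Form $\theta=\sum_{y'<n}\theta_{y'}[y=y']$ with $O(n)$ pointwise instructions. Then repeat $h$ times

$$
D\leftarrow\lfloor2^\beta\theta\rfloor,\qquad\theta\leftarrow2^\beta\theta-D,
$$

and retain the word $D$ from round $z$. Each floor is one comparison in case (a) and one summation in case (b). The required bit is $\lfloor2^{-k}D\rfloor-2\lfloor2^{-k}D/2\rfloor$.

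**Step 3 — Lists.** Store three bit strings. The strings $b^+$ and $b^-$ hold the digits of the positive and negative parts of the entries, least significant first. The string $b^0$ marks the last digit of each entry. Put

$$
I(y)=\sum_{y'<y}b^0(y'),\qquad k(y)=\sum_{y'<y}[I(y')=I(y)].
$$

Then $z_i=\sum_y[I(y)=i]\,(b^+(y)-b^-(y))\,2^{k(y)}$. ∎

The same subroutines give $e^{iz}$ to within $2\pi/q$ for any integer $|z|<q$ that is independent of $u$. Indeed, look up $e(j/q)$ at $j=\lfloor q\{z/(2\pi)\}\rfloor$, where braces denote the fractional part.

### B.4 Proof of Lemma 3

**Restatement of Lemma 3.** *Let $\sigma>\max\{t,d/2\}$, and put $a=r-t-d/2>0$ and $b=\sigma+d/2$. Define*

$$
H=\begin{cases}\varepsilon^{-d/a},&a<b,\\ \varepsilon^{-2d/(a+b)},&a>b,\\ \varepsilon^{-d/a}\log^{1+d/a}(1/\varepsilon),&a=b.\end{cases}
$$

*If $\|p\|_{H^r}\le J$, there is a linear operator $B$ with $\|\mathrm{Op}(p)-B\|_{\sigma\to t}\lesssim\varepsilon$ and the following properties.*

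- *Its Fourier matrix has polynomially bounded bandwidth.*
- *It is described by $O(1)$ lists of length $O(H)$ with polynomially bounded entries.*
- *Given these lists and $q\ge(R/\varepsilon)^C$, a program with $O(1)$ instructions computes its matrix entries at frequencies up to $R$, with error at most $\varepsilon^{-C}/q$.*

*Proof.* **Step 1 — Greedy rank-one coding.** An *atom of size $N$* is a matrix $2^jzw^*$, where $j\in\mathbb Z$ and $z,w$ are Gaussian-integer vectors of norm at most $9\sqrt N$. Each vector is indexed by a lattice cube with at most $N$ points. The entries of $z$ and $w$ form a list of length $O(N)$.

Let $M$ be a matrix indexed by two such cubes, and let $\delta>0$. We claim that subtracting at most $16\|M\|_{\rm HS}^2/\delta^2$ atoms leaves a matrix $M'$ with

$$
\|M'\|\le\delta,\qquad\|M'\|_{\rm HS}\le\|M\|_{\rm HS}.
\tag{5}
$$

Suppose $\|M\|>\delta$. Multiply a leading pair of unit singular vectors by $L=8\sqrt N$ and round them to $z,w$. After division by $L$, each vector has moved by at most $1/8$. Thus $Z=zw^*/L^2$ satisfies

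$$
\operatorname{Re}\langle M,Z\rangle_{\rm HS}\ge\delta/2,\qquad\|Z\|_{\rm HS}^2\le2 .
$$

Choose $\tau\in[\delta/8,\delta/4]$ so that $\tau/L^2$ is a power of two. Then

$$
\|M-\tau Z\|_{\rm HS}^2\le\|M\|_{\rm HS}^2-\tau\delta+2\tau^2\le\|M\|_{\rm HS}^2-\delta^2/16 .
$$

Iteration proves the claim.

**Step 2 — The estimate for one block.** Fix $K$ and $\lambda>0$. Put

$$
N=(2K+1)^d,\qquad\delta=\lambda K^{-a-b},\qquad
f(\lambda)=\begin{cases}\lambda^{-d/b},&\lambda\ge1,\\1+\log(1/\lambda),&\lambda<1.\end{cases}
$$

We will approximate $A(C_K)$ to within $O(\delta)$ in the norm $H^\sigma\to H^t$. The code will consist of $O(K^df(\lambda))$ atoms of size $O(K^d)$ and one further list of length $O(K^{2d}f(\lambda))$.

If $\lambda\ge K^b$, the zero operator suffices by (4). Assume therefore that $\lambda<K^b$.

Let $\rho_\sigma(\xi)=2^{\lfloor\sigma\lfloor\log_2\langle\xi\rangle\rfloor\rfloor}\asymp\langle\xi\rangle^\sigma$. The norm $\|A\|_{\sigma\to t}$ is comparable to the spectral norm of the *weighted matrix* $\rho_tA\rho_\sigma^{-1}$. We treat $A(C_K)S_K$ and $A(C_K)(I-S_K)$ separately.

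**Step 3 — Low input frequencies.** Define

$$
F_{l\xi}=K^t\langle\xi\rangle^{-\sigma}e^{il\cdot\xi},\qquad|l|_\infty\le K,\quad\langle\xi\rangle\le K .
$$

By (3), the weighted matrix of $A(E)S_K$ has Hilbert–Schmidt norm $O(\|EF\|_{\rm HS})$.

Deleting the $j$ columns of $F$ with smallest $\langle\xi\rangle$ leaves squared Hilbert–Schmidt norm $O(K^{2t+d}(1+j)^{1-2\sigma/d})$. This bounds $\sum_{i>j}s_i(F)^2$, where $s_i(F)$ are the singular values. Since these decrease,

$$
s_j(F)\lesssim K^{t+d/2}j^{-\sigma/d}\qquad(j\ge1).
\tag{6}
$$

Let $\Pi_j$ project onto the first $\min\{j,N\}$ left singular vectors of $F$. Choose a power of two $n\ge1$ with

$$
n\asymp K^d\lambda^{-d/b}\quad(\lambda\ge1),\qquad n\asymp K^d\lambda^{-d/\sigma}\quad(\lambda<1).
$$

Put $\vartheta_j=C_0K^{-r}(j/n)^{1+\sigma/d}$, with $C_0$ a fixed constant such that $\|C_K\|_{\rm HS}\le\vartheta_n$.

Start from $M_n=C_K$ and run through $j=n,n/2,\dots,1$. Given $\|M_j\|_{\rm HS}\le\vartheta_j$, apply (5) with threshold $\vartheta_{j/2}/\sqrt{\min\{j,N\}}$. This uses $O(\min\{j,N\})$ atoms and leaves $M_j'$. Set $M_{j/2}=M_j'\Pi_j$. Its rank is at most $\min\{j,N\}$, so $\|M_{j/2}\|_{\rm HS}\le\vartheta_{j/2}$, and the recursion continues.

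Let $C_K^{\rm lo}$ be the sum of all these atoms. Their number is $O(\sum_j\min\{j,N\})=O(K^df(\lambda))$. The remainder is

$$
E=C_K-C_K^{\rm lo}=M_{1/2}+\sum_jM_j'(I-\Pi_j).
$$

By (6), with $j$ running over powers of two,

$$
\|EF\|_{\rm HS}\lesssim\sum_{j\le n}\vartheta_js_j(F)
\lesssim K^{-a}n^{-\sigma/d}\sum_{j\le n}\frac jn
\lesssim K^{-a}n^{-\sigma/d}.
$$

Now apply (5) to the weighted matrix of $A(E)S_K$, with threshold $\delta$. Its rows and columns lie in $[-2K,2K]^d$. The number of additional atoms is

$$
O(K^{-2a}n^{-2\sigma/d}\delta^{-2})=O(K^d\min\{1,\lambda^{-d/b}\}),
$$

as required.

**Step 4 — High input frequencies.** Since $b>d$, we may fix $\theta\in(d/b,1)$. Fix also an even integer $\mu$ with $\mu(\sigma-t)>d$ and $\mu(1-\theta)\ge1$. Put $\lambda'=\min\{\lambda,\lambda^\theta\}$, and choose a power of two $\eta\asymp\lambda'K^{-r-d}$.

Round the real and imaginary parts of each entry of $C_K$ to adjacent multiples of $\eta$, independently and without bias. Call the result $C_K^{\rm hi}$, and now let $E=C_K-C_K^{\rm hi}$. This rounding preserves the expected absolute value of each part. By Cauchy–Schwarz,

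$$
\mathbb E\sum_{k,l}|(C_K^{\rm hi})_{kl}|/\eta\lesssim NK^{-r}/\eta\lesssim K^{2d}/\lambda'.
\tag{7}
$$

For $j\in\mathbb Z^d$, let $Y_j$ be the part of $A(E)(I-S_K)$ with columns in $Kj+[0,K)^d$. Let $X_j$ be its weighted matrix. Its rows lie in $Kj+[-K,2K)^d$, and

$$
\|X_j\|_{(\mu)}\lesssim(K\langle j\rangle)^{t-\sigma}\|Y_j\|_{(\mu)}.
$$

The operator $A(E)$ is a combination of $N^2$ unitaries on $L^2$. Its coefficients are independent, centered, and at most $2\eta$ in modulus. Expand $\mathbb E\operatorname{tr}(Y_j^*Y_j)^{\mu/2}$. A term vanishes unless every coefficient index in it occurs at least twice. There are $O(N^\mu)$ remaining terms, each at most $(2\eta)^\mu K^d$ in modulus. Since $a+b=r+\sigma-t$ and $\mu(\sigma-t)>d$,

$$
\mathbb E\sum_j\|X_j\|_{(\mu)}^\mu\lesssim K^d(\lambda'K^{-a-b})^\mu .
\tag{8}
$$

By Markov's inequality, one rounding satisfies both (7) and (8) without expectations. Fix it.

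List the non-zero entries of $C_K^{\rm hi}/\eta$ and the gaps between their lexicographic positions. If there are $g\ge1$ such entries, then $g\lesssim K^{2d}\min\{1,1/\lambda'\}$. By (7) and concavity of the logarithm, the list has length

$$
O\Bigl(g\log\Bigl(2+\frac{K^{2d}(1+1/\lambda')}g\Bigr)\Bigr)=O(K^{2d}f(\lambda)).
$$

Here we used that the left side increases with $g$, and that $\theta>d/b$.

Next apply (5), with threshold $\delta$, to the part of each $X_j$ whose singular values exceed $\delta$. That part has squared Hilbert–Schmidt norm at most $\delta^{2-\mu}\|X_j\|_{(\mu)}^\mu$. By (8), the total number of atoms is

$$
O(K^d(\lambda'/\lambda)^\mu)=O(K^d\min\{1,1/\lambda\})=O(K^df(\lambda)).
$$

Each residual block has norm at most $2\delta$. The column cubes are disjoint and the row cubes overlap at most $3^d$ times. The total residual therefore has norm $O(\delta)$. This proves the estimate announced in Step 2.

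The triangle inequality also gives $\|X_j\|\lesssim\langle j\rangle^{t-\sigma}K^d\delta$. Hence atoms occur only at $|j|\lesssim K^{d/(\sigma-t)}$.

**Step 5 — Allocation across blocks.** Put $K_0=\varepsilon^{-1/a}$ and $K_1=\varepsilon^{-1/(a+b)}$. Discard all blocks with $K>K_0$. By (4), this costs error $O(\varepsilon)$. For the other blocks, choose $\delta=\delta_K$ as follows, with $\kappa=|a-b|/2$. Note that $f(\lambda)\lesssim\lambda^{-d/b}$ for all $\lambda>0$.

*If $a<b$,* take $\delta_K=\varepsilon(K/K_0)^\kappa$. Then

$$
K^{2d}f(\lambda_K)\lesssim K_0^d\,(K/K_0)^{d(b-a-\kappa)/b},
$$

and the sum over blocks is $O(K_0^d)$.

*If $a>b$,* take $\delta_K=\varepsilon\min\{K/K_1,K_1/K\}^\kappa$. Then

$$
K^{2d}f(\lambda_K)\lesssim
\begin{cases}K^{2d}(1+\log(K_1/K)),&K\le K_1,\\ K_1^{2d}(K_1/K)^{d(a-b-\kappa)/b},&K>K_1,\end{cases}
$$

and the sum is $O(K_1^{2d})$.

*If $a=b$,* take $\delta_K=\varepsilon/\log(1/\varepsilon)$. Each of the $O(\log(1/\varepsilon))$ blocks costs $O(\delta_K^{-d/a})$.

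In each case $\sum_K\delta_K\lesssim\varepsilon$, and the total length is $O(H)$.

**Step 6 — Decoding.** Let $Z_K$ be the sum of the atoms subtracted from weighted matrices in Steps 3 and 4. The approximant is

$$
B=\sum_{K\le K_0}\Bigl(A(C_K^{\rm lo})S_K+A(C_K^{\rm hi})(I-S_K)+\rho_t^{-1}Z_K\rho_\sigma\Bigr).
\tag{9}
$$

Its bandwidth is $O(K_0)$.

Concatenate the data of all atoms and gap lists. Give each atom and each gap list a header with a fixed number of entries. The header records its type, block, scale exponent, index cubes, and range in the data list. All scales lie between $\varepsilon^C$ and $\varepsilon^{-C}$, so each header has length $O(\log(1/\varepsilon))$.

If $K^d\ge\log(1/\varepsilon)$, an atom's header is absorbed by its allowance of $O(K^d)$ bits. The remaining headers have polylogarithmic total length, because $f(\lambda_K)\lesssim\log(1/\varepsilon)$. The total length is thus still $O(H)$.

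An entry of an atom is obtained by look-ups at addresses computed from its header. An entry of $C_K^{\rm hi}$ is obtained by comparing its position with prefix sums of the gaps. Signed indices are index variables minus $q/2$. Appendix B.3 supplies the powers of two, the weights $\rho$, and approximations to $e^{il\cdot\xi}$.

Equations (3) and (9) are therefore a fixed formula with sums over blocks, atoms, gaps, and $l$. Only the factors $e^{il\cdot\xi}$ are inexact, and their coefficients have polynomially bounded total modulus. ∎

### B.5 Proof of Theorem 2(i)

**Step 1 — Intermediate smoothness.** If $s<r-d/2$, take $\sigma=s$. Otherwise choose

$$
\max\{t,\ d/2,\ r-t-d\}<\sigma<r-d/2,
$$

which is possible by (2). In this second case $a<b$ and $\gamma=d/a$. In both cases $\sigma\le s$, and $H=\varepsilon^{-\gamma}$ in Lemma 3, with the stated logarithmic factor on the critical line.

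By (4), each $A_i=\mathrm{Op}(p_i)$ is bounded on $H^\sigma$ and on $H^t$.

**Step 2 — Stable approximants.** Let $R=\lceil\varepsilon^{-1/(\sigma-t)}\rceil$, and let $B_i$ be given by Lemma 3. Let $\tilde B_i$ be the computed version of $S_RB_iS_R$. For $q\ge\varepsilon^{-C}$,

$$
\|\tilde B_i-S_RA_iS_R\|_{\sigma\to t}\lesssim\varepsilon .
$$

Write $A_i-S_RA_iS_R=(I-S_R)A_i+S_RA_i(I-S_R)$. The two mapping properties from Step 1 then give

$$
\|A_i-\tilde B_i\|_{\sigma\to t}\lesssim\varepsilon,\qquad
\|\tilde B_i\|_{\sigma\to\sigma}\lesssim1+R^{\sigma-t}\varepsilon\lesssim1 .
\tag{10}
$$

**Step 3 — Error accumulation.** Let $\|u\|_s\le1$. By aliasing and Cauchy–Schwarz, the discrete Fourier coefficients of $u$ on the $q$-grid differ from $\hat u(\xi)$ by $O(q^{-s})$ for $|\xi|_\infty<q/2$. Those with $\langle\xi\rangle\le R$ define $\tilde u$ with $\|\tilde u-S_Ru\|_s\le\varepsilon$.

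Run the target composition on $u$, and run the composition with $\tilde B_i$ in place of $A_i$ on $\tilde u$. By (10) and (F1), all intermediate functions are bounded in $H^\sigma$. On such bounded sets, (F1) makes each $\varsigma_i$ Lipschitz in $H^t$. Moreover,

$$
\|A_iv-\tilde B_i\tilde v\|_t\lesssim\|v-\tilde v\|_t+\varepsilon\|\tilde v\|_\sigma .
$$

Induction over the factors gives final error $O(\varepsilon)$.

For $\mathcal S_{\rm lin}$ without $r>d$, use Lemma 3 with $\sigma=s$ and omit the output projection. By (4), $\mathrm{Op}(p)$ is bounded from $H^{s_0}$ to $H^t$ for $\max\{t,d/2\}<s_0<s$. Input truncation therefore costs $O(R^{s_0-s})$, which is $O(\varepsilon)$ for a suitable polynomially bounded $R$.

**Step 4 — Parameter complexity.** All computed functions are trigonometric polynomials of polynomially bounded degree. For $q\ge\varepsilon^{-C}$, passing between their coefficients and their grid values is exact and takes $O(1)$ instructions. Apart from the storage of $O(1)$ lists of length $O(H)$, the whole program has $O(1)$ instructions.

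Let $q$ be the largest power of two with $q^w\le m$. The hypothesis on $m$ makes $q$ large enough, and $\log q\asymp\log m$. Fix a small $c_1>0$, and apply Lemma 2 in one of two ways.

- Case (a), with $n=h=\lfloor c_1P\rfloor$, stores lists of length $\gtrsim P^2$.
- Case (b), with $n=\lfloor c_1P\rfloor$ and $h=\lfloor c_1\ell\rfloor$, stores lists of length $\gtrsim P\ell\log m$.

By Lemma 1, both choices give size at most $P$ and depth at most $\ell$, since $P\ge\ell\ge C$. One of them suffices when $P(P+\ell\log m)\ge CH$. ∎

### B.6 Proof of Theorem 2(ii)

We follow the sign-counting method of Goldberg & Jerrum (1995). As in Siegel (2023), an averaging step converts an integral error into errors at finitely many points.

**Step 1 — Counting sign patterns.** A *test* is the real part of a fixed linear combination of $O(1)$ values $\mathcal G_\theta(u)(x)$, with the input and the points fixed. We claim that KANOs with budget $(P,\ell,m)$ produce at most

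$$
\exp\bigl(C\ell P(P+\log(mM))\bigr)
\tag{11}
$$

sign vectors on any $M$ tests.

There are at most $m\exp(CP^2)$ choices of resolution and architecture. Fix one. It has $O(P)$ real parameters, namely its polynomial coefficients and knots. Only the test inputs, grid points, test points, and retained frequencies matter. Each sub-network is therefore evaluated at no more than $(mM)^C$ arguments.

Process the at most $2\ell$ sub-networks in order. Maintain a partition of parameter space such that, on each cell, all values computed so far are polynomials in the parameters. A KAN layer multiplies the maximal degree by at most $k_0+1$, and a quantization multiplies it by at most $2$. All degrees are thus at most $2^{CP}$.

Fix a cell and consider the next sub-network. For each argument, there are at most $2^P$ ways to select one piece on every edge. For each selection, list the differences between edge inputs and knots. This gives at most $(mM)^CP2^P$ polynomials. By induction over KAN layers, their signs determine the pieces actually used.

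By (F2), the cell splits into at most $\exp(CP(P+\log(mM)))$ cells. A last application of (F2) to the tests proves (11).

**Step 2 — Bump symbols.** Let $\kappa=\lfloor t\rfloor+1$ and $h=2\pi/((\kappa+1)K)$, for an integer $K\ge1$. Fix a real $\varphi\in C_c^\infty((0,1)^d)$ that equals $1$ on a cube $Z$. Put

$$
\varphi_j(x)=\varphi\bigl((x-2\pi j/K)/h\bigr),\qquad j\in\{0,\dots,K-1\}^d .
$$

We use two frequency sets. The first is $\Lambda=\{0\}$, with $K$ arbitrary. The second is $\Lambda=\{0,\dots,K-1\}^d$, with $K$ as in (F3).

Fix $\psi\in C_c^\infty((-1,1)^d)$ with $\psi(0)=1$. For signs $\tau_{j\xi}\in\{\pm1\}$, define

$$
p_\tau(x,\zeta)=\beta\sum_{\xi\in\Lambda}\sum_j\tau_{j\xi}\,\varphi_j(x)\,\psi(K(\zeta-\xi)),
\qquad\beta=c_2K^{d/2-r}|\Lambda|^{-1/2},
$$

periodized in $\zeta$. The bumps have disjoint supports. Hence $\|p_\tau\|_{H^n}\lesssim\beta K^{n-d/2}|\Lambda|^{1/2}$ for each integer $n\ge0$. By interpolation, $\|p_\tau\|_{H^r}\le1$ if $c_2$ is small.

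With $\alpha=|\Lambda|^{-s/d}$, the inputs $u_\xi=\alpha e^{ix\cdot\xi}$ for $\xi\in\Lambda$ lie in the unit ball of $H^s$. Their images are

$$
\mathrm{Op}(p_\tau)u_\xi=\alpha\beta\,e^{ix\cdot\xi}\sum_j\tau_{j\xi}\varphi_j .
$$

**Step 3 — Reading the signs.** Let $\Delta g(x)=g(x)-g(x+he_1)$. By Parseval, $\|\Delta^\kappa g\|_0\lesssim K^{-t}\|g\|_t$. For each $z\in Z$, consider the $M=K^d|\Lambda|$ tests

$$
\operatorname{Re}\bigl(e^{-ix\cdot\xi}\,\Delta^\kappa[\mathcal G_\theta(u_\xi)](x)\bigr),\qquad x=2\pi j/K+hz .
$$

The points $x+he_1,\dots,x+\kappa he_1$ lie outside all bumps. On the target $\mathrm{Op}(p_\tau)$, the test therefore equals $\alpha\beta\tau_{j\xi}$.

Choose an $\varepsilon$-accurate KANO for each $\tau$. Its squared test error, averaged over $j$, $\xi$ and $z$, is $O(K^{-2t}\varepsilon^2)$. A wrong sign requires an error of at least $\alpha\beta$. The average fraction of wrong signs is thus at most $1/8$ whenever

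$$
\varepsilon\le c_3K^{-(r-t-d/2)}|\Lambda|^{-(s+d/2)/d}.
\tag{12}
$$

Fix $z$ for which the average of this fraction over $\tau$ is at most $1/8$. At least half of all $\tau$ then lie within Hamming distance $M/4$ of a realized sign vector. By Hoeffding's inequality, one such vector accounts for at most $2^Me^{-M/8}$ choices of $\tau$. At least $e^{M/8}/2$ sign vectors are therefore realized. By (11),

$$
M\lesssim\ell P(P+\log(mM)).
\tag{13}
$$

**Step 4 — Choice of $K$.** For $\Lambda=\{0\}$ and any small $\varepsilon$, take the largest $K$ allowed by (12). Then $M\asymp\varepsilon^{-2d/(2r-2t-d)}$.

For the second frequency set, take $\varepsilon=c_3K^{-(r+s-t)}$ along the sequence in (F3). Then $M=K^{2d}\asymp\varepsilon^{-2d/(r+s-t)}$.

In both cases $\log M\lesssim\log m$, because $m\ge1/\varepsilon$. Thus (13) proves (ii). Values of $\varepsilon$ bounded away from zero are covered by decreasing $c$. ∎

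### B.7 Proofs of Corollary 2 and Theorem 1

*Proof of Corollary 2.* **Step 1 — Upper bound.** Put $K_0=\varepsilon^{-1/(r-t)}$, and discard the dyadic Fourier blocks of $c_i$ above $K_0$. This costs $O(\varepsilon)$ in $H^t$.

A remaining block is a column vector of norm $O(K^{-r})$. By (5), $O(1)$ atoms of size $O(K^d)$ halve a bound on its norm. Repeat until the bound is at most $\varepsilon K^{-t}K/K_0$, which takes $O(1+\log(K_0/K))$ rounds. This gives $\tilde c_i$ with $\|c_i-\tilde c_i\|_t\lesssim\varepsilon$. Its code has length $O(K_0^d)$ and is decoded as in Appendix B.4.

Choose $\max\{t,d/2\}<\sigma<s-\nu$. As in Appendix B.5, compute a trigonometric polynomial $\tilde u$ of polynomially bounded degree with $\|u-\tilde u\|_{\sigma+\nu}\lesssim\varepsilon$. By (F1),

$$
\|c_iQ_i(u)-\tilde c_iQ_i(\tilde u)\|_t
\lesssim\|c_i\|_t\|Q_i(u)-Q_i(\tilde u)\|_\sigma+\|c_i-\tilde c_i\|_t\|Q_i(\tilde u)\|_\sigma
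\lesssim\varepsilon .
$$

Derivatives and products of trigonometric polynomials take $O(1)$ instructions. Step 4 of Appendix B.5 now applies with $H=K_0^d$.

**Step 2 — Lower bound.** In Appendix B.6, use the input $u\equiv1$ and the targets $u\mapsto c_2K^{-r}(\sum_j\tau_j\varphi_j)u$. Condition (12) becomes $\varepsilon\le c_3K^{t-r}$, with $M=K^d$. Then (13) gives the claim. ∎

*Proof of Theorem 1.* **Step 1 — FNO.** Let $L(u)\in\mathbb R^n$ collect the real and imaginary parts of all Fourier coefficients read by all layers. Then $n$ is at most twice the number of spectral parameters, and $L$ is continuous in the uniform norm. By induction over layers, the output at $x$ is determined by $(x,u(x),L(u))$.

Choose $K\asymp(n+1)^{1/d}$ with $K^d>n$. Let $V$ be the real span of the disjoint bumps $\varphi(Kx-j)$ for $j\in\{0,\dots,K-1\}^d$. These are supported in $Q=(0,1)^d$. Interpolation between integer orders gives $\|u\|_s\lesssim K^s\|u\|_0$ on $V$.

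By the Borsuk–Ulam theorem, some $u\in V$ with $\|u\|_s=1$ has $L(u)=L(-u)$. The outputs for $u$ and $-u$ then agree outside $Q$. The function $\mathcal Tu$ is supported in $Q-e_1$, which is disjoint from $Q$. Hence

$$
2\varepsilon\ge2\|\mathcal Tu\|_0\gtrsim K^{-s},
$$

and so $n+1\gtrsim\varepsilon^{-d/s}$.

**Step 2 — KANO.** Let $R=\lceil\varepsilon^{-1/s}\rceil$. Compute the discrete Fourier coefficients of $u$ with $\langle\xi\rangle\le R$. Multiply them by the approximations to $e^{i\xi_1}$ from Appendix B.3, and transform back. For a sufficiently large polynomially bounded $q$, the error is $O(\varepsilon)$. The program has $O(1)$ instructions, so Lemma 1 gives a KANO of size $O(1)$ at polynomial resolution. ∎
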